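\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}

\begin{document}

\title{The Minimal Number of Delays for Uniqueness in Blind FROG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind Frequency-Resolved Optical Gating (FROG) characterizes two unknown laser pulses by recording the power spectrum of their product at several relative delays. Bendory, Sidorenko and Eldar showed that almost all pairs of $N$-periodic signals are determined when all $N$ delays are recorded, one signal is band-limited, and both power spectra are known. We prove that neither side condition is needed and find the exact number of delays required. Any four delays determine almost all pairs, up to trivial ambiguities, with no band limit and no power spectra. Under their band limit, with bandwidth at least three, any three delays suffice. If the power spectra are known, any two delays that do not differ by half a period suffice, with or without a band limit. None of the numbers four, three and two can be lowered. In the first case $4N$ measurements determine up to $4N-3$ real unknowns.
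\end{abstract}

\section{Introduction}

Optical detectors record intensities and lose phases. The resulting task of inferring a signal from Fourier magnitudes is known as \emph{phase retrieval}. In one dimension a single power spectrum rarely identifies the signal, so practical methods collect redundant data. For ultra-short laser pulses the standard method is Frequency-Resolved Optical Gating (FROG) \cite{trebino}. Its blind version multiplies two different unknown pulses and records the power spectrum of the product as their relative delay varies.

Uniqueness for blind FROG was studied in a continuous model in \cite{seifert}, and in the discrete periodic model by Bendory, Sidorenko and Eldar \cite{BSE}. Their theorem uses all $N$ delays, a band limit on one signal, and the power spectra of both signals. Motivated by reconstructions from incomplete traces \cite{sidorenko}, they asked how few measurements can guarantee uniqueness. Later work reached a number of measurements linear in $N$, both for a band-limited pulse gating itself \cite{BEE1,LMH} and for blind problems with a support constraint \cite{BEE2,BCE}. These proofs recover the unknowns recursively, starting from a block of known zeros. To our knowledge, no uniqueness proof was available for two unconstrained periodic signals, even from the complete trace.

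In this paper we show that four arbitrary delays determine almost all such pairs, and that three do not. We also determine what each assumption of \cite{BSE} is worth: the band limit saves one delay, and the power spectra save two. The proof is not recursive. It rests on a general criterion for the points of a complex variety to be determined by the moduli of their coordinates.

Section \ref{sec:model} describes the model and the earlier results. Section \ref{sec:result} states the main theorem, and Section \ref{sec:proof} proves it. Section \ref{sec:disc} lists some remaining questions.

\section{Model and Background}\label{sec:model}

Signals lie in $\CC^N$ and are indexed by $\ZZ_N$. We put $w=e^{2\pi j/N}$ and $\hat{\bx}[k]=\sum_n\bx[n]w^{-kn}$. The symbols $\delta_n$, $\odot$ and $*$ denote the $n$th unit vector, the entrywise product and cyclic convolution. Given a nonempty set of delays $D\subset\ZZ_N$, the \emph{blind FROG trace} of $(\bx_1,\bx_2)$ is
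\begin{equation}
\mathbf{Z}[k,m]=\Big|\sum_{n=0}^{N-1}\bx_1[n]\,\bx_2[n+m]\,w^{-kn}\Big|^2,\qquad k\in\ZZ_N,\quad m\in D.
\end{equation}
In \cite{BSE}, $D$ consists of the multiples of a step $L$. We allow any $D$. We fix $m_0\in D$ and let $g$ be the greatest common divisor of $N$ and all differences of delays. Thus $g\le N/|D|$.

Let $E_B$ be the space of signals whose Fourier transform is supported on a given set of $B$ consecutive frequencies. In particular $E_N=\CC^N$. The band limit of \cite{BSE} says that $\bx_1\in E_B$ with $B\le (N+1)/2$.

The closest results are the following. Bendory, Edidin and Eldar \cite{BEE2} treated an aperiodic model with signals of lengths $N$ and $W$, using fewer than $10(N+W)$ measurements. Bendory, Cheng and Edidin \cite{BCE} treated the periodic model with one signal supported on $W$ consecutive entries. For unit step they use $3N+3W-9$ selected measurements. Their proof reads $2W-1$ distinct frequencies at one delay, which is possible when $W\le(N+1)/2$. After time and frequency are exchanged, their theorem already removes the power spectra from \cite{BSE}, using $3N+3B-9$ entries spread over at least $2B-1$ delays.

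The self-gated case $\bx_1=\bx_2$ is a different problem, since such pairs form a null set. There, $3B$ measurements suffice for generic band-limited signals \cite{BEE1}. See \cite{LMH} for analytic signals and \cite{pinilla} for convex recovery.

\section{Uniqueness Result}\label{sec:result}

We first list the operations that the trace cannot detect. Their compositions are the \emph{trivial ambiguities}. Versions of them appear in \cite{BSE,BEE2,BCE,fannjiang}, and the verification is in the Appendix.

\begin{prop}\label{prop:amb}
The following pairs have the same trace as $(\bx_1,\bx_2)$:
\begin{enumerate}
\item the rescaled pair $(\lambda_1\bx_1,\lambda_2\bx_2)$, where $|\lambda_1\lambda_2|=1$;
\item the shifted pair $(\bx_1[n-n_0],\bx_2[n-n_0])$;
\item the conjugated, reflected and exchanged pair $(\overline{\bx_2[-n]},\overline{\bx_1[-n]})$;
\item the pair $(p[n]\bx_1[n],\ \bx_2[n]/p[n-m_0])$, where $p\in\CC^N$ has no zero entries and $p[n+g]=\chi\,p[n]$ for a constant $\chi$.
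\end{enumerate}
\end{prop}

For $g=1$, item 4 reduces to rescaling and opposite modulations. The exchange in item 3 is needed, because conjugate reflection alone sends the delay $m$ to $-m$.

Below, ``almost every'' refers to Lebesgue measure and applies only to the true pair. The competing pair is arbitrary in the stated class.

\begin{thm}\label{thm:main}
Let $N\ge5$ and $D\subset\ZZ_N$.
\begin{enumerate}
\item[(A)] If $|D|\ge4$, then almost every pair in $\CC^N\times\CC^N$ is determined by $\mathbf{Z}$ up to trivial ambiguities.
\item[(B)] If $|D|\ge3$ and $3\le B\le(N+1)/2$, then almost every pair in $E_B\times\CC^N$ is determined in this class by $\mathbf{Z}$, up to rescaling and a common shift.
\item[(C)] If $D$ contains two distinct delays whose difference is not $N/2$, and $2\le B\le N$, then almost every pair in $E_B\times\CC^N$ is determined by $\mathbf{Z}$, $|\hat\bx_1|$ and $|\hat\bx_2|$, up to global phases and a common shift.
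\end{enumerate}
The conclusion fails for almost every pair if $|D|\le3$ in (A), if $|D|\le2$ in (B), or if $|D|=1$ and $B\ge3$ in (C).
\end{thm}

Part (C) gives the conclusion of the main theorem of \cite{BSE} from two delays instead of $N$, and also for signals of full bandwidth. The value $B=1$ must be excluded, since the data then depend on $\bx_2$ only through $|\hat\bx_2|$. For uniform steps we obtain the following at once.

\begin{cor}
Let $N\ge5$ and let $D$ consist of the multiples of $L$ in $\ZZ_N$. The trace alone determines almost every pair in $\CC^N\times\CC^N$, up to trivial ambiguities, if and only if $N/\gcd(N,L)\ge4$. In that case the delays $0,L,2L,3L$ suffice.
\end{cor}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The measurements are the moduli of the coordinates of a point on a complex variety. We first give two conditions under which such moduli determine a generic point up to symmetries of the variety. We verify them in a limit where $\bx_2$ approaches a unit impulse, which plays the role of the reference in holography. Finally we identify the symmetries. A property is \emph{generic} if it holds on a nonempty Zariski-open set.

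\subsection{A criterion for uniqueness from moduli}

Let $V\subset(\CC^*)^M$ be an irreducible closed subvariety of dimension $d\ge1$, and let $\overline V$ be its complex conjugate. Near a smooth point $y$, choose holomorphic coordinates $z$ and put $F(z)=\log y(z)$. Let $T_y\subset\CC^M$ be the image of $dF$. Let
\[
\Pi_y:T_y\times T_y\to\CC^M/T_y
\]
be the second derivative of $F$ modulo $T_y$. If $\omega\perp T_y$ for the standard bilinear pairing, then $H_\omega=\omega\cdot\Pi_y$ is the Hessian of $\omega\cdot F$ at a critical point. For a subspace $S\subset\CC^M$, let $f(S)$ be the generic value of $\dim(T_y\cap S)$.

\begin{lem}\label{lem:crit}
Assume that
\begin{enumerate}
\item[(R1)] $\dim S\ge 2f(S)+2$ for every subspace $S$ with $f(S)>0$;
\item[(R2)] for generic $y$, every linear map $K$ of $T_y$ satisfying $\Pi_y(K\xi,\eta)=\Pi_y(\xi,K\eta)$ for all $\xi,\eta$ is scalar.
\end{enumerate}
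Then the following holds for all $y\in V$ outside a semialgebraic set of real dimension less than $2d$. If $y'\in V$ and $|y'|=|y|$ entrywise, then either $y'=c\odot y$ with $c\odot V=V$, or $y'=c\odot\bar y$ with $c\odot\overline V=V$.
\end{lem}

Generic injectivity of $y\mapsto|y|$ was studied by Nisse \cite{nisse} for complete intersections with generic coefficients, whereas our variety is fixed. Comparing Hessians at two preimages is modelled on the use of stresses in rigidity theory \cite{connelly}. Their compatibility with the complex structure is familiar from minimal real K\"ahler submanifolds \cite{DG}.

We use the theorem of Draisma, Rau and Yuen \cite[Theorem 3]{DRY}: for an irreducible closed $X\subset(\CC^*)^M$,
\begin{equation}\label{eq:DRY}
\dim_\RR\log|X|=\min_\Gamma\big(2\dim_\CC(\Gamma\odot X)-\dim_\CC\Gamma\big),
\end{equation}
where $\Gamma$ runs over the subtori. The countability argument in Step 2 below is also borrowed from their proof.

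\begin{proof}
\emph{Step 1: transversality.} Call $S$ rational if it is spanned by integer vectors. Then $\exp S$ is a subtorus, and the Zariski closure $X$ of $\exp S\odot V$ has dimension $d+\dim S-f(S)$. The dimension of $\log|X|$ is the maximal rank of its parametrization, namely $\max_y\dim_\CC(T_y+\overline{T_y}+S)$. By \eqref{eq:DRY} it is at least the minimum of $2d+\dim S'-2f(S')$ over rational $S'\supset S$. By (R1) and semicontinuity, a generic $(y,\tilde y)\in V\times\overline V$ therefore satisfies $T_y\cap T_{\tilde y}=0$. For the same reason, for each rational $S$ with $f(S)>0$, generically
\begin{equation}\label{eq:plus2}
\dim(T_y+T_{\tilde y}+S)\ge2d+2 .
\end{equation}

\emph{Step 2: the Hessians on $V$ and $\overline V$ are rarely both singular.} Let $O$ be the set of pairs of smooth points with $T_y\cap T_{\tilde y}=0$. The spaces $\Omega=(T_y+T_{\tilde y})^\perp$ form a vector bundle $\mathcal I$ over $O$, of total dimension $M$. A point $(y,\tilde y,\omega)\in\mathcal I$ gives Hessians $H_\omega$ on $T_y$ and $\tilde H_\omega$ on $T_{\tilde y}$. Differentiating the equations $\omega\perp T_y$ and $\omega\perp T_{\tilde y}$ shows that the projection $\pi(y,\tilde y,\omega)=\omega$ satisfies
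\[
\ker d\pi=\ker H_\omega\oplus\ker\tilde H_\omega .
\]
We claim that, for generic $(y,\tilde y)$, the set where both Hessians are singular has codimension at least two in $\Omega$.

Otherwise both are singular on an irreducible subvariety $\mathcal Z\subset\mathcal I$ of dimension at least $M-1$ that dominates $O$. On $\mathcal Z$ the rank of $d\pi$ is at most $M-2$. Hence every point of $\mathcal Z$ lies on an irreducible curve in $\mathcal Z$ along which $\omega$ is constant. One of $y,\tilde y$, say $y$, is nonconstant on this curve, and $\sum_i\omega_i\,dy_i/y_i=0$ there.

Let $S$ be spanned by the vectors $(\operatorname{ord}_P y_i)_i$, where $P$ runs over the smooth projective model of the curve. Taking residues gives $\omega\perp S$. If an integer vector $e$ is orthogonal to $S$, then $\prod_i y_i^{e_i}$ has no zeros or poles and is constant. Hence $d\log y$ takes values in $S$, and $T_y\cap S\ne0$ along the curve.

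So each point of $\mathcal Z$ satisfies, for some rational $S$, the closed condition that $\omega\perp S$ and $S$ meets $T_y$ or $T_{\tilde y}$ nontrivially. There are countably many such $S$ and $\mathcal Z$ is irreducible, so one $S$ serves all of $\mathcal Z$. Since $\mathcal Z$ dominates $O$ and $S=\overline S$, we get $f(S)>0$. The generic fiber of $\mathcal Z\to O$ has dimension at least $M-2d-1$ and lies in $(T_y+T_{\tilde y}+S)^\perp$. This contradicts \eqref{eq:plus2} and proves the claim.

The pairs $(y,\bar y)$ with $y$ smooth form a totally real submanifold of maximal dimension in $V\times\overline V$. So there is an open semialgebraic set $V_0$ of smooth points, with complement of dimension less than $2d$, such that (R2) holds at $y\in V_0$ and transversality and the claim hold at $(y,\bar y)$. At such a pair $\tilde H_\omega=\overline{H_{\bar\omega}}$, so neither determinant vanishes identically on $\Omega$. Take generic $\omega_0,\omega_1\in\Omega$. No nonzero combination of them makes both Hessians singular. Therefore
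\begin{equation}\label{eq:spec}
H_{\omega_0}^{-1}H_{\omega_1}\ \text{ and }\ \tilde H_{\omega_0}^{-1}\tilde H_{\omega_1}\ \text{ have no common eigenvalue.}
\end{equation}

\emph{Step 3: comparison of complex structures.} The map $y\mapsto|y|$ is an immersion on $V_0$. Hence the points of $V_0$ that share their moduli with a point of $V\setminus V_0$ form a set of dimension less than $2d$. Suppose the lemma fails. Semialgebraic choice then gives a connected open set in $V_0$ and a smooth map $y\mapsto y'\in V_0$ on it, such that $|y'|=|y|$ and $y'$ is never of the asserted form. This map is a local diffeomorphism. Let $J$ be the complex structure of $V$, and $J'$ its pullback under the map.

The differential of $\log|y|^2=\log|y'|^2$ identifies the complexified tangent space with
\[
T_y\oplus\overline{T_y}=T_{y'}\oplus\overline{T_{y'}} .
\]
These are the eigenspace decompositions of $J$ and $J'$. For $\omega\in\Omega$, the function $\omega\cdot\log|y|^2$ has a critical point. For either structure it is a holomorphic plus an antiholomorphic function, so its Hessian is block diagonal in both decompositions. Thus $J'$ is self-adjoint for every form $H_\omega\oplus\tilde H_\omega$, and so it commutes with the direct sum of the two operators in \eqref{eq:spec}. It therefore preserves $T_y$. We obtain
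\[
T_y=T_+\oplus T_-,\qquad T_{y'}=T_+\oplus\overline{T_-},
\]
where $T_+=T_y\cap T_{y'}$ and $T_-=T_y\cap\overline{T_{y'}}$ are smooth subbundles.

Let $\xi,\eta$ be sections of $T_+,T_-$, viewed both as vector fields and as $\CC^M$-valued functions. The derivatives $\partial_\eta\xi$ and $\partial_\xi\eta$ both represent $\Pi_y(\xi,\eta)$ modulo $T_y$. For $J'$, the bundle $T_{y'}$ is holomorphic and $\eta$ has type $(0,1)$, so $\partial_\eta\xi\in T_{y'}$. Likewise $\partial_\xi\eta\in\overline{T_{y'}}$. Modulo $T_y$, the vector $\Pi_y(\xi,\eta)$ thus lies in both $\overline{T_-}$ and $\overline{T_+}$, and so it vanishes.

Applying (R2) to the projection onto $T_+$ gives $T_-=0$ or $T_+=0$. Hence $y'$ is a holomorphic or an antiholomorphic function of $y$. The ratios $y_i'/y_i$, respectively $y'_i/\bar y_i$, have modulus one and are therefore constants $c_i$. By irreducibility $c\odot V=V$, respectively $c\odot\overline V=V$. This contradicts the choice of $y'$.
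\end{proof}

\subsection{The blind FROG variety and its limit}

We treat the three parts together. In (A) put $B=N$. In (B) we keep only three delays. In (C) we keep two delays $m_0,m_1$ with $2(m_0-m_1)\ne0$ in $\ZZ_N$, and we assume $B\ge3$ until Section \ref{sub:end}. Write $a=\bx_1$, $b=\bx_2$ and
\[
y_m[s]=a[s-m]\,b[s],\qquad\text{so that}\qquad \mathbf{Z}[k,m]=|\hat y_m[k]|^2 .
\]
We call the vectors $\hat y_m$ \emph{rows}. In (A) and (B), let $Y(a,b)$ be the list of rows. In (C), append the extra row $\hat y_\star=\hat b$ and the $B$ entries of $\hat a$ in the band. The data are then $|Y(a,b)|$.

Let $\widetilde V$ be the Zariski closure, in the torus, of the set of vectors $Y(a,b)$ without zero entries. Scaling $a$ and $b$ acts on $\widetilde V$ through a subtorus. Let $V$ be the image of $\widetilde V$ in the quotient torus. We will apply Lemma \ref{lem:crit} to $V$.

By Vandermonde's determinant, any $B$ of the linear forms $a\mapsto a[n]$ are independent on $E_B$. In particular, by unique factorization,
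\begin{equation}\label{eq:mono}
\text{a Laurent monomial }\prod_n a[n]^{e_n}\text{ is nonconstant on }E_B\text{ if }\sum_ne_nw^n\ne0 .
\end{equation}

Without moving its point in $V$, we may normalize a generic pair so that $b[0]=a[0]=1$. In (A) we also arrange $a[1]=\dots=a[g-1]=1$, using a $g$-periodic $p$ in Proposition \ref{prop:amb}. We record a variation $\dot a$ by $u=\dot a/a$. The tangent space of the normalized $a$'s is then
\[
A=\CC^N/\{g\text{-periodic vectors}\}\ \text{ in (A)},\qquad A=(E_B/a)/\{\text{constants}\}\ \text{ in (B), (C)}.
\]

Conditions (R1) and (R2) are unaffected by linear changes of the coordinates $\log Y$. Apply the inverse DFT to the logarithm of each row, and call the entries with time index $s$ \emph{block} $s$. In (C), place $\log\hat a$ in block $0$. The quotient by scalings affects only block $0$.

Now put $b=\delta_0+\epsilon\beta$ with $\beta_0=0$, and define
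\[
\rho_{s,m}(a)=a[s-m]/a[-m]\quad(m\in D),\qquad \rho_{s,\star}=1 .
\]
Then $\log\hat y_m[k]=\log a[-m]+\epsilon\sum_s\beta_s\rho_{s,m}w^{-ks}+O(\epsilon^2)$, and similarly for the extra row. Dividing the blocks $s\ne0$ by $\epsilon$ gives maps $F_\epsilon(a,\beta)$ that converge, with their derivatives, to
\begin{equation}
F_0(a,\beta)=\big(h(a),\ \beta_1\rho_1(a),\ \dots,\ \beta_{N-1}\rho_{N-1}(a)\big).
\end{equation}
Here $h(a)$ is $(\log a[-m])_{m\in D}$, followed in (C) by $\log\hat a$, taken modulo constant vectors.

Put $t_m=u[-m]$ and
\[
\partial_s^{m,m'}=u[s-m]-u[s-m']-(t_m-t_{m'}).
\]
We have $\partial_0^{m,m'}=0$. For $s\neq0$ and $m\ne m'$ this functional is nonzero on $\CC^N$, as one sees at $u[n]=w^n$. Define subspaces $\cN_s\subset A^*$ by the following formulas, in which $s\ne0$ and $m,m'\in D$:
\[
\begin{array}{lll}
\text{(A), (B):}&\cN_0=\operatorname{span}\{t_m-t_{m'}\},&\cN_s=\operatorname{span}\{\partial_s^{m,m'}\};\\[2pt]
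\text{(C):}&\cN_0=A^*,&\cN_s=\operatorname{span}\{u[s-m]-t_m\}.
\end{array}
\]
In all cases $\cN_0$ consists of the functionals $\omega_0\cdot dh$, and $\cN_s$ consists of the functionals $\omega_s\cdot d\rho_s$ with $\omega_s\perp\rho_s$. A \emph{relation} is a tuple $(c_s)_{s\in\ZZ_N}$ with $c_s\in\cN_s$ and $\sum_sc_s=0$.

\begin{lem}\label{lem:N}
For generic $a$, the spaces $\cN_s$ are nonzero and have the following properties.
\begin{enumerate}
\item[(i)] Any $N-2$ of them span $A^*$.
\item[(ii)] For each $r\in\ZZ_N$, a linear map of $A^*$ that acts as a scalar on every $\cN_s$ with $s\ne r$ is itself scalar.
\item[(iii)] If $\nu_1,\dots,\nu_{N-1}\in A^*$ satisfy $\sum_{s\ne0}\nu_s\wedge c_s=0$ for every relation, then all $\nu_s$ vanish.
\end{enumerate}
\end{lem}

The proof is in the Appendix. By (i), $F_0$ is an immersion when $a$ is generic and all $\beta_s$, $s\neq0$, are nonzero. The same then holds for $F_\epsilon$ with small $\epsilon$. So the normalized pairs give local coordinates at generic points of $V$.

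We record two tools that are used both below and in the Appendix.

\emph{A graph for (A).} Let $G$ have vertices $\va_n,\vb_s$ for $n,s\in\ZZ_N$, with an edge labelled $m$ between $\vb_s$ and $\va_{s-m}$ for each $m\in D$. It has $g$ components, one for each class of $s$ modulo $g$. Translations and the map $\vb_s\leftrightarrow\va_{-s}$ make it vertex-transitive. By theorems of Mader and Watkins, a finite connected vertex-transitive graph of valency $\Delta\ge2$ has edge connectivity $\Delta$ and vertex connectivity at least $2(\Delta+1)/3$ \cite[Sections 3.3 and 3.4]{GR}. Hence each component of $G$ stays connected after deleting three edges, or after deleting two vertices.

\emph{General position for (B) and (C).} Let $R$ be a fixed space of functionals on $\CC^N$ that vanish on constants. For generic $a\in E_B$,
\begin{equation}\label{eq:gp}
\text{the image of $R$ in $A^*$ has dimension }\min(\dim R,B-1).
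\end{equation}
To see this, we may assume $\dim R\le B-1$. Choose a set $I$ of $\dim R$ coordinates on which $R$ has a nonzero minor. For $i\in I$, choose $\dot a_i\in E_B$ equal to $\delta_i$ on $I$. Let $a$ tend to an element of $E_B$ whose zero set is exactly $I$, namely a modulation of $\prod_{i\in I}(w^n-w^i)$. Then $a[i]\dot a_i/a\to\delta_i$, which proves \eqref{eq:gp}.

In (B), let $\operatorname{rk}(I)$ be the rank on $\CC^N$ of the functionals defining $\cN_s$, $s\in I$. Then
\begin{equation}\label{eq:rank}
\operatorname{rk}(I)\ge\tfrac23|I|,\qquad \operatorname{rk}(\ZZ_N)=N-g\ge B+1 .
\end{equation}
For the first bound, choose $m,m'\in D$ whose difference has order at least three, and put $\theta_s=u[s-m]-u[s-m']$. A combination of the $\theta_s$ vanishes exactly when its coefficients are constant on the cosets of $\langle m-m'\rangle$. If $0\in I$, the span contains $\theta_s$ for $s\in I$, and these have at most $|I|/3$ independent dependencies. If $0\notin I$, the span contains $\theta_s-\theta_0$ for $s\in I$. A dependency among these is one among the $\theta_s$ with coefficient sum zero. It is thus determined by its values on the cosets contained in $I$, of which there are at most $|I|/3$. For the second statement, the common kernel of all the functionals consists of the $g$-periodic vectors, and $N-g-B\ge(N-3)/6>0$.

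\subsection{Verification of (R2)}

Condition (R2) is a maximal-rank condition on a linear system built from the first two derivatives of an immersion. It therefore suffices to prove it for $F_0$, at generic $a$ and $\beta_s=1$.

The tangent space is $U\oplus A$, where $U$ has the basis $e_s=\partial/\partial\beta_s$, $s\ne0$. We regard elements of $A^*$ as functionals vanishing on $U$. Each relation $(c_s)$ comes from a vector $\omega$ orthogonal to the image of $dF_0$, whose Hessian satisfies $H_\omega(e_s,\cdot)=c_s$. Let $K$ be self-adjoint for all these Hessians.

For distinct nonzero $s,s'$ we get $c_{s'}(Ke_s)=c_s(Ke_{s'})$. By Lemma \ref{lem:N}(i), we may take $c_s=0$ and $c_{s'}$ arbitrary. So $Ke_s$ is annihilated by all $\cN_{s'}$ with $s'\ne0,s$, and by (i) it lies in $U$. Write $Ke_s=\sum_rv_re_r$ and put $v_0=0$. Self-adjointness gives
\begin{equation}\label{eq:K}
\sum_rv_rc_r=c_s\circ K\qquad\text{for every relation.}
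\end{equation}
The relations with $c_s=0$ show that multiplication by $v_r$ on $\cN_r$, $r\ne s$, extends to a linear map of $A^*$. By (ii) this map is the scalar $v_0=0$. Hence $Ke_s=\lambda_se_s$.

By \eqref{eq:K}, the transpose of $K$ acts on $\cN_s$ as $\lambda_s$. By (ii), it acts on $A^*$ as one scalar $\lambda$, and all $\lambda_s$ equal $\lambda$. Consequently $(K-\lambda)\xi=\sum_s\nu_s(\xi)e_s$ for some $\nu_s\in A^*$. Self-adjointness now reads $\sum_s\nu_s\wedge c_s=0$, and (iii) gives $K=\lambda$.

\subsection{Verification of (R1)}

Fix $S$ with $f=f(S)>0$. Under the rescaling that defines $F_\epsilon$, the space $S$ tends to $S_0\oplus S_+$. Here $S_0$ is the intersection of $S$ with block $0$, and $S_+$ is the projection of $S$ to the other blocks. By semicontinuity, at every $(a,\beta)$,
\begin{equation}\label{eq:ker}
\dim\{\xi:\ dF_0(\xi)\in S_0\oplus S_+\}\ge f .
\end{equation}
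Rescaling $\beta_s$ rescales block $s$. So \eqref{eq:ker} persists when $S_+$ is replaced by any limit under rescalings of the blocks. Letting the blocks dominate one after another, we reach a \emph{graded limit} $\bigoplus_sS_s$, with $S_s$ inside block $s$. It has the same dimension as $S$.

\medskip\emph{Case (A).} Put $v_s=\dot\beta_s/\beta_s$, $v_0=0$, and
\[
\ell_{s,m}=v_s+u[s-m]-t_m .
\]
This is a function on the edges of $G$. A tangent vector maps into the graded limit exactly when $t\in S_0$ modulo constants and $\ell_s\in\rho_s^{-1}\odot S_s$ for all $s\ne0$.

Take $a[n]=\exp(\zeta\,\alpha_n)$, where $\alpha$ is real and no nonzero $\partial_s^{m,m'}$ vanishes at $\alpha$, and let $\zeta\to\infty$. Each $\rho_s^{-1}\odot S_s$ tends to a coordinate subspace. We obtain a set $P$ of $\dim S-\dim S_0$ edges, none at $\vb_0$, such that the conditions
\[
t\in S_0,\qquad\ell=0\ \text{ outside }P
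\]
define a space of tangent vectors of dimension at least $f$.

Let $G-P$ have $g+q$ components. Let $\Theta$ be the space of $t\in\RR^D$ for which the equations $v_s+u[s-m]=t_m$ on the edges of $G-P$ have a solution. Write $\dim\Theta=\tau+1$. The tangent vectors above with constant $t$ form a space of dimension $q$. Thus $f\le q+\min(\tau,\dim S_0)$, and in particular $q+\tau>0$. So (R1) will follow from
\begin{equation}\label{eq:P}
|P|\ge2q+\tau+2 .
\end{equation}
Every component of $G-P$ that is a proper part of a component of $G$ has at least four outgoing edges. If $\tau=0$, there are at least $q+1$ such components, which gives \eqref{eq:P}.

Let $\tau\ge1$, and let $X$ be the component of $\vb_0$ in $G-P$. It contains all $\va_{-m}$, $m\in D$. Let $\mu_m$ count the vertices of $X$ whose edge labelled $m$ lies in $P$. Counting ends of edges gives $2|P|\ge4q+\sum_m\mu_m$. It remains to show that $\sum_m\mu_m\ge2\tau+4$.

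View the $t_m$ as points of $\Theta^*$. Their affine span has dimension $\tau$. Suppose $t_m\ne t_{m'}$, and consider the spanning subgraph of $X$ formed by the labels $m,m'$. Along it, $u$ changes by the same amount $\pm(t_m-t_{m'})$ at each $\vb$-vertex. So it has no cycle, and it consists of $(\mu_m+\mu_{m'})/2$ paths, single vertices included. If distinct vertices $\va_{-i},\va_{-i'}$ with $i,i'\in D$ lie on one path, then $t_i-t_{i'}$ is a nonzero integer multiple of $t_m-t_{m'}$.

If $\tau\ge2$, the points $t_i$ have at least $\tau$ distinct images under projection along $t_m-t_{m'}$. Hence $\mu_m+\mu_{m'}\ge2\tau$. There are at least three distinct points and four delays, so two disjoint pairs $\{m,m'\}$ with $t_m\ne t_{m'}$ exist. This gives $\sum\mu_m\ge4\tau\ge2\tau+4$.

If $\tau=1$, order the points along their line. Choose four delays, including both extremes, and number them so that $t_1\le t_2\le t_3\le t_4$. Use the pair $(1,4)$. If $t_3<t_4$, the vertices belonging to the delays $1,2,3$ lie on different paths, so $\mu_1+\mu_4\ge6$. The case $t_1<t_2$ is symmetric. Otherwise $t_1=t_2<t_3=t_4$. Then the vertices belonging to $1$ and $2$ lie on different paths for each of the pairs $(1,4)$ and $(2,3)$, so $\sum\mu_m\ge8$. This proves \eqref{eq:P}.

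\medskip\emph{Cases (B) and (C).} Every block $s\ne0$ now has dimension three. Put $\varphi=\dim S-2f$; we must show $\varphi\ge2$. Take $a$ generic and all $\beta_s\ne0$, and let
\[
\cK=\{u\in A:\ dh(u)\in S_0,\ \ d\rho_s(u)\in S_s+\CC\rho_s\ \text{ for all }s\neq0\},\qquad\kappa=\dim\cK .
\]
The entries of $\rho_s$ are linearly independent functions of $a$, as their poles show. So $\rho_s\in S_s$ only if $S_s$ is the full block. By \eqref{eq:ker}, $f$ is at most $\kappa$ plus the number of full blocks $s\ne0$. With $I=\{s\ne0:S_s=0\}$, this gives
\begin{equation}\label{eq:phi}
\varphi\ge\dim S_0+(N-1-|I|)-2\kappa .
\end{equation}
Note that $\cN_s$ annihilates $\cK$ whenever $S_s=0$. We first show that $\kappa>0$ implies $\varphi\ge2$.

In (B), let $I'=\{s\in\ZZ_N:S_s=0\}$. By \eqref{eq:gp} and \eqref{eq:rank}, $\kappa\le B-1-\frac23|I'|$. Since $2(B-1)\le N-1$,
\[
\varphi\ge N-|I'|-2\kappa\ge1+|I'|/3 .
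\]
This suffices unless $I'$ is empty. In that case either $\dim S_0=2$, or $\dim S_0=1$ and $\kappa\le B-2$ because $dh$ is onto. Either way \eqref{eq:phi} gives $\varphi\ge2$.

In (C), $\cK$ lies in the space $\cK_0$ of all $u\in\CC^N$, modulo constants, with $u[s-m_0]=u[-m_0]$ for $s\in I$. So \eqref{eq:phi} reads
\[
\varphi\ge(\dim S_0-\kappa)+(\dim\cK_0-\kappa).
\]
The first bracket is positive. Otherwise, since $dh$ is injective, a fixed nonzero vector of $S_0$ would lie in the image of $dh$ for generic $a$. Call its entries $\sigma'_m$ for $m\in D$ and $\sigma_k$ for $k$ in the band. Then $\sum_k(\sigma_k-\sigma_m')\hat a[k]w^{-km}=0$ for generic $a$. All the entries are thus equal, so the vector is zero in block $0$, a contradiction.

We may therefore assume $\cK=\cK_0$. Then $\cK$ contains some $\delta_n$ with $n\ne-m_0$, which forces $B=N$. Taking $\dot a=\delta_n$, we see that for generic $a$ the space $S_0$ contains a vector with $\sigma'_{m_0}=0$ and $\sigma_k=w^{-kn}/\hat a[k]$. Hence $\dim S_0\ge N$, which suffices if $\kappa\le N-2$. If $\kappa=N-1$, then $S_0$ contains the image of $dh$ for generic $a$. The logarithmic differentials of the $N+2$ pairwise nonproportional linear forms in $h$ are linearly independent over $\CC$. So $\dim S_0=N+1$, and again $\varphi\ge2$.

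Suppose now that $\varphi\le1$. Then $\kappa=0$, and \eqref{eq:phi} with $f>0$ shows that \emph{every} graded limit is a single full block with nonzero index. Thus $S_0=0$ and $\dim S_+=3$. Letting one block dominate first, we see that each nonzero projection of $S_+$ to a block is bijective. There are two possibilities, and we exclude both.

First, suppose that $S_+$ projects onto two blocks $s\ne s'$. Let these two dominate equally. The limit is the graph of an invertible $3\times3$ matrix $Q$. A nonzero tangent vector mapping into this graph is annihilated by all $\cN_r$ with $r\ne s,s'$, so it has $u=0$ by Lemma \ref{lem:N}(i). Hence $Q\rho_s(a)$ is proportional to $\rho_{s'}(a)$ for generic $a$. Letting $a[-m]\to0$ shows that the coordinate vector of each row $m\in D$ is an eigenvector of $Q$.

In (B), $Q$ is then diagonal. This makes
\[
\frac{a[s'-m]\,a[s-m']}{a[s-m]\,a[s'-m']}
\]
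constant for $m\ne m'$, contrary to \eqref{eq:mono}. In (C), the row $\star$ shows that $Q\rho_s=Q_{\star\star}\rho_{s'}$ with $Q_{\star\star}\neq0$. The row $m_0$ then expresses $a[s'-m_0]$ as a fixed combination of $a[s-m_0]$ and $a[-m_0]$. This is impossible for $B\ge3$.

Second, suppose that $S_+$ is a single block $s$. We return to the original map. As $N\ge5$, there are nonzero $s_0,s_1$ with $s_1-s_0\notin\{0,\pm s\}$. Take $a$ generic, and $b$ close to $\delta_0$ with zero set exactly $\{s_0,s_1\}$. By semicontinuity, some nonzero normalized variation $(\dot a,\dot b)$ has $d\log Y\in S$. Since $S$ lies in the blocks $0$ and $s$, every row satisfies
\[
\dot y_m[n]=\lambda_my_m[n]+\lambda'_m\,y_m[n-s]
\]
for some scalars $\lambda_m,\lambda'_m$. At $n=s_i$ this becomes
\[
a[s_i-m]\,\dot b[s_i]=\lambda_m'\,a[s_i-s-m]\,b[s_i-s],
\]
with the factors $a$ omitted in the row $\star$. Here $b[s_i-s]\ne0$. So if one $\lambda'_m$ is nonzero, all are. For distinct $m,m'\in D$, the ratio
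\[
\frac{\lambda_m'}{\lambda'_{m'}}=\frac{a[s_i-m]\,a[s_i-s-m']}{a[s_i-s-m]\,a[s_i-m']}
\]
is then the same for $i=0,1$. This contradicts \eqref{eq:mono}, since $(w^{s_0}-w^{s_1})(1-w^{-s})(w^{-m}-w^{-m'})\ne0$.

Hence all $\lambda'_m$ vanish, and $d\log Y\in S_0=0$ modulo scalings. It follows that $\cN_n$ annihilates $u$ for $n\ne s_0,s_1$, so $\dot a=0$ by Lemma \ref{lem:N}(i). Then $\dot b$ is a multiple of $b$, and $\dot b[0]=0$ gives $\dot b=0$. This contradiction completes the proof of (R1).

\subsection{Identifying the symmetries}\label{sub:end}

Lemma \ref{lem:crit} now applies. Its exceptional set pulls back to a null set of pairs, since the parametrization of $V$ is generically a submersion. Let $(a,b)$ lie outside this set, with $a$, $b$ and $Y(a,b)$ free of zeros. Let $(a',b')$ have the same data. Lifting from $V$ to $\widetilde V$, we find a vector $c$ with unimodular entries such that
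\[
Y(a',b')=c\odot Y(a,b),\quad c\odot\widetilde V=\widetilde V,\qquad\text{or}\qquad Y(a',b')=c\odot\overline{Y(a,b)},\quad c\odot\overline{\widetilde V}=\widetilde V .
\]
Put $\sigma=1$ in the first case and $\sigma=-1$ in the second. Write $a^\dagger[n]=\overline{a[-n]}$; this operation preserves $E_B$. The conjugate of $\hat y_m$ is the DFT of $a^\dagger[s+m]b^\dagger[s]$. So the conjugate variety is parametrized like $\widetilde V$, with the delays reversed.

Multiplication by $c$ acts on $y_m$ as convolution with a vector $\gamma_m$ whose DFT has no zeros. Regard $a,b$ as variables for the moment. The bilinear forms
\[
y'_m[s]=\sum_r\gamma_m[s-r]\,a[r-\sigma m]\,b[r]
\]
must satisfy the equations of $\widetilde V$.

\emph{Cases (A) and (B).} For distinct delays $m_1,m_2,m_3$, one such equation is
\begin{equation}\label{eq:cubic}
y'_{m_2}[-m_1]\,y'_{m_3}[-m_2]\,y'_{m_1}[-m_3]=y'_{m_3}[-m_1]\,y'_{m_1}[-m_2]\,y'_{m_2}[-m_3].
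\end{equation}
If $\gamma_{m_1}$ had two nonzero entries, then $y'_{m_1}[-m_3]$ would have rank at least two and would be irreducible. It would thus be proportional to a factor on the right. Comparing coefficients of $b[r]$ excludes the factors with other delays. It is not proportional to $y'_{m_1}[-m_2]$ either, since $\hat\gamma_{m_1}$ has no zeros. Hence $\gamma_m=\lambda_m\delta_{r_m}$ with $|\lambda_m|=1$, for every $m\in D$.

Write $r_i=r_{m_i}$. The factors $b$ in \eqref{eq:cubic} give an equality of multisets,
\[
\{m_1+r_2,\ m_2+r_3,\ m_3+r_1\}=\{m_1+r_3,\ m_2+r_1,\ m_3+r_2\}.
\]
Two terms carrying the same index of $r$ cannot be equal, so only two matchings are possible. They say that $r_m-e\,m$ is constant on the triple, with $e=0$ or $e=1$. In the same way, the factors $a$ show that $r_m+\sigma m-e'm$ is constant, with $e'\in\{0,1\}$. Neither $m$ nor $2m$ is constant on three distinct delays, so $e+\sigma=e'$. Thus $r_m$ is constant on $D$ if $\sigma=1$, and $r_m-m$ is constant on $D$ if $\sigma=-1$.

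For the given pairs, this says that
\[
a'[s-m]\,b'[s]=\lambda_m\,a''[s-m]\,b''[s],
\]
where $(a'',b'')$ is a shift of $(a,b)$ or of $(b^\dagger,a^\dagger)$. Put $p=a'/a''$. Then $b'[s]/b''[s]=\lambda_m/p[s-m]$ for every $m\in D$. So translation by any difference of delays, and hence by $g$, multiplies $p$ by a constant. This proves (A).

In (B), the second alternative makes a shift of $b^\dagger$ equal to $a'/p$ with $a'\in E_B$. Such $b$ form a null set, since $B+g-1<N$. In the first alternative,
\[
a'[n+g]\,a''[n]=\chi\,a'[n]\,a''[n+g]\qquad\text{for all }n .
\]
Up to a common modulation, $a'[n]=P_1(w^n)$ and $a''[n]=P_2(w^n)$ for polynomials of degree at most $B-1$. As $2B-2<N$, the identity $P_1(w^gz)P_2(z)=\chi P_1(z)P_2(w^gz)$ holds for all $z$. Since $w^g\ne1$, a generic $P_2$ has degree $B-1$ and is coprime to $P_2(w^gz)$. So $P_2$ divides $P_1$ and $p$ is constant. This proves (B).

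\emph{Case (C).} Now $c$ also acts on $a$ and $b$ by convolutions $C_1,C_2$. The equations of $\widetilde V$ give
\[
(C_1a)[s-m]\,(C_2b)[s]=y'_m[s].
\]
The left side has rank one, so $\gamma_m=\lambda_m\delta_{r_m}$. The factor $b$ shows that $r_{m_0}=r_{m_1}=r$ and that $C_2$ is a multiple of the shift by $r$. The factor $a$ shows that $(C_1a)[n]$ is a multiple of $a[n-r+(1-\sigma)m]$ for both delays. Since $2(m_0-m_1)\ne0$, we must have $\sigma=1$. The multiples are unimodular, which proves (C) for $B\ge3$.

For $B=2$, let the band be $\{k_0,k_0+1\}$. Put $\alpha=\hat a[k_0+1]/\hat a[k_0]$ and $z_k=\alpha\,\hat b[k-1]/\hat b[k]$. Then
\[
N\,|\hat y_m[k+k_0]|=|\hat a[k_0]\hat b[k]|\;|1+w^{-m}z_k| .
\]
The data give $|z_k|$ and $\operatorname{Re}(w^{-m}z_k)$ for both delays. They thus give $z_k$, because $w^{m_0-m_1}$ is not real. The product of the $z_k$ is $\alpha^N$, so $\alpha$ is known up to an $N$th root of unity, which a common shift absorbs. Both signals are then determined up to global phases.

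\subsection{Fewer delays do not suffice}

Near almost every point, the fiber of a polynomial map $\RR^n\to\RR^r$ is a manifold of dimension at least $n-r$. We compare this with the dimension of the permitted ambiguities.

In (A), the trivial ambiguities have real dimension $2g+1\le2N/|D|+1$. For $|D|\le3$ and $N\ge5$, this is less than $4N-|D|N$. In (B) with $|D|\le2$, the fibers have dimension at least $2B$, and the ambiguities have dimension three. In (C) with one delay, the fibers have dimension at least $(2B+2N)-(2N+B)=B\ge3$, and the ambiguities have dimension two. The proof of Theorem \ref{thm:main} is complete. \hfill$\square$

\section{Discussion}\label{sec:disc}

We have shown that blind FROG needs exactly four delays without side information, three under the band limit of \cite{BSE}, and two when the power spectra are known. The total number of measurements is also close to the number of real unknowns modulo the ambiguities. Part (A) with $g=1$ uses $4N$ measurements for $4N-3$ unknowns. Part (B) at the largest bandwidth uses $3N$ for at least $3N-3$. Part (C) with $B=N$ uses $4N$, spectra included, for $4N-2$.

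Our optimality statement concerns whole delays. We have not determined whether a few individual entries can also be discarded. Nor have we treated bandwidths strictly between $(N+1)/2$ and $N$ without power spectra. Finally, the proof gives neither a reconstruction algorithm nor a bound on the sensitivity to noise. Additional delays may well be needed for either purpose.

\appendix

\subsection*{Proof of Proposition \ref{prop:amb}}

Let $\mathbf{y}_m[n]=\bx_1[n]\bx_2[n+m]$. The four operations replace it, respectively, by
\[
\lambda_1\lambda_2\,\mathbf{y}_m[n],\qquad\mathbf{y}_m[n-n_0],\qquad\overline{\mathbf{y}_m[-n-m]},\qquad\chi^{-(m-m_0)/g}\,\mathbf{y}_m[n].
\]
Periodicity gives $\chi^{N/g}=1$. So none of these changes the Fourier magnitude. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:N}}

We will use the following fact: if two or three nonzero eigenvectors of a linear map sum to zero, then their eigenvalues agree. In (iii) we put $\nu_0=0$.

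\medskip\emph{Case (A).} For distinct delays, and for each residue class $C$ modulo $g$,
\begin{equation}\label{eq:hex}
\partial^{m_2,m_3}_{n-m_1}+\partial^{m_3,m_1}_{n-m_2}+\partial^{m_1,m_2}_{n-m_3}=0,\qquad\sum_{s\in C}\partial_s^{m,m'}=-|C|\,(t_m-t_{m'}).\tag{$*$}
\end{equation}
Hence, for any $r$, the span of the $\cN_s$ with $s\in C\setminus\{0,r\}$ contains $\cN_0$ and all $\cN_s$ with $s\in C$.

(i) Suppose the omitted indices $r,r'$ are nonzero. A vector $u$ annihilated by the remaining spaces is constant on $s-D$ for each $s\ne r,r'$. Deleting $\vb_r$ and $\vb_{r'}$ disconnects no component of $G$, so $u$ is $g$-periodic. If one omitted index is $0$, then by the preceding observation the span is that of all the $\cN_s$.

(ii) Let $s,s'\notin\{0,r\}$ be distinct, with $\vb_s$ and $\vb_{s'}$ sharing a neighbor. Write $s=n-m_1$ and $s'=n-m_2$. As $|D|\ge4$, there is a third delay $m_3$ with $n-m_3\ne r$. The first identity in \eqref{eq:hex} shows that the scalars on $\cN_s$ and $\cN_{s'}$ agree. By connectivity, there is a single scalar for $C\setminus\{0,r\}$. The map acts by this scalar on $\cN_0$ as well. So all classes give the same scalar, and (i) finishes the argument.

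(iii) Consider a walk from $\va_{n_0}$ to $\va_{n_l}$ through $\vb_{s_1},\dots,\vb_{s_l}$. Suppose it enters $\vb_{s_i}$ by the label $m(i)$ and leaves by $m'(i)$, and put $\partial_i=\partial_{s_i}^{m(i),m'(i)}$. Then
\[
c:=\sum_i\partial_i=u[n_0]-u[n_l]-\sum_i\big(t_{m(i)}-t_{m'(i)}\big).
\]
Call $\va_n$ \emph{free} if $n\notin-D$. If the walk is closed, or if neither end is free, then $c\in\cN_0$. The walk then gives a relation, so
\begin{equation}\label{eq:walk}
\sum_i\nu_{s_i}\wedge\partial_i=0.\tag{$**$}
\end{equation}

Fix a free vertex $\va_n$. Let $\vb_s,\vb_{s'}$ be distinct neighbors of another free vertex $\va_{n'}$. By connectivity, the path $\vb_s\va_{n'}\vb_{s'}$ extends to a cycle avoiding $\va_n$. Evaluating \eqref{eq:walk} on $(\delta_n,\delta_{n'})$ gives $\nu_s(\delta_n)=\nu_{s'}(\delta_n)$.

Now fix $s\ne0$ and four delays $m_1,\dots,m_4$. Build a walk through $\vb_s$ that enters each $\vb$-vertex by $m_1$ or $m_2$ and leaves by $m_3$ or $m_4$. The two choices allow it to avoid $\va_n$. Extend it in each direction until it meets a vertex that is not free. If this never happens in some direction, keep a closed part instead. By the previous paragraph, $\nu_{s_i}(\delta_n)=\nu_s(\delta_n)$ along the walk. Inserting $\delta_n$ in \eqref{eq:walk} gives $\nu_s(\delta_n)\,c=0$.

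Here $c\ne0$. For $l=1$ it is a single nonzero $\partial_i$. For $l\ge2$, its value on the indicator of $\{-m_1,-m_2\}$ is at most $1-l$. So $\nu_s(\delta_n)=0$ for all free $\va_n$, which means that $\nu_s\in\cN_0$.

Next, insert $\delta_{n'}$ in \eqref{eq:walk} for a cycle through a free vertex $\va_{n'}$. This shows that $\nu_s$ is the same at all neighbors of $\va_{n'}$. Fix $s\ne0$ and $m\ne m'$. Follow the walk through $\vb_s$ that always enters by $m$ and leaves by $m'$, until it closes or meets a non-free vertex at both ends. Then $\nu_s\wedge c=0$, where
\[
c=-l\,(t_m-t_{m'})\qquad\text{or}\qquad c=t_i-t_{i'}-l\,(t_m-t_{m'}).
\]
The walk does not visit $\vb_0$, so $i\ne m$ and $i'\ne m'$. Thus $t_m$ has a negative coefficient in $c$, and $t_{m'}$ has a positive one. If $\nu_s\ne0$, then the vectors $c$ for all pairs $m,m'$ are proportional. We would get a real vector indexed by $D$ in which every two entries have opposite signs. This is impossible, so $\nu_s=0$.

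\medskip\emph{Dimensions in (B) and (C).} We claim that $\dim\cN_s=2$ for $s\ne0$. A functional $\sum_m\theta_m(u[s-m]-u[-m])$ vanishes on $\CC^N$ exactly when $\sum_m\theta_m\delta_{-m}$ is invariant under the shift by $s$. In (B) the $\theta_m$ sum to zero, so a nonzero invariant vector would have at least four nonzero entries. In (C), a nonzero invariant vector would force $m_0-m_1=N/2$. The claim now follows from \eqref{eq:gp}. Likewise $\dim\cN_0=2$ in (B).

\medskip\emph{Case (B).} (i) follows from \eqref{eq:gp} and \eqref{eq:rank}, since $\frac23(N-2)\ge\frac12(N-1)\ge B-1$.

(ii) If the map is not scalar, then $\ZZ_N\setminus\{r\}$ splits into nonempty sets $I,I'$ whose spaces span complementary proper subspaces of $A^*$. By \eqref{eq:gp}, $\operatorname{rk}(I)+\operatorname{rk}(I')=B-1$. But \eqref{eq:rank} bounds this sum below by $\frac23(N-1)>B-1$.

(iii) We use a projection argument in the spirit of Green's strong Castelnuovo lemma \cite{green}. The hypothesis defines a linear map $\Lambda:A^*\to\bigwedge^2A^*$ with $\Lambda(c)=\nu_s\wedge c$ for $c\in\cN_s$. It vanishes on $\cN_0$.

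Put $n=B-1=\dim A$. By \eqref{eq:rank}, we can choose functionals $\psi_1,\dots,\psi_n$ of the form $\partial_s^{m,m'}$ that, together with a basis of $\cN_0$, are independent on $\CC^N$. By \eqref{eq:gp}, any $n$ of these $n+2$ functionals form a basis of $A^*$. Let $\Psi$ be the wedge product of any $n-2$ of the $\psi_i$. Then $\Lambda(c)\wedge\Psi=0$ when $c\in\cN_0$ and when $c$ is a factor of $\Psi$, and hence for all $c$. These products $\Psi$ span $\bigwedge^{n-2}A^*$, so $\Lambda=0$. Since $\dim\cN_s=2$, we get $\nu_s=0$.

\medskip\emph{Case (C).} Since $\cN_0=A^*$, statements (i) and (ii) need proof only when the index $0$ is omitted.

(i) A vector annihilated by all $\cN_s$ with $s\ne0,r$ is constant outside $r-m_0$, and also outside $r-m_1$. So it is constant.

(ii) Put $e=m_0-m_1$ and $\psi_s=u[s-m_0]-t_{m_0}$. Then $\cN_s$ is spanned by $\psi_s$ and $\psi_{s+e}-\psi_e$. For $s\ne0,-e$, the three nonzero eigenvectors $\psi_{s+e}-\psi_e$, $-\psi_{s+e}$ and $\psi_e$ sum to zero. So the scalars on $\cN_s$, $\cN_{s+e}$ and $\cN_e$ agree. The remaining index $-e$ is covered by taking $s=-2e$.

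(iii) Since $\cN_0=A^*$, the $c_s$ with $s\ne0$ can be chosen independently. So $\nu_s\wedge\cN_s=0$, and $\dim\cN_s=2$ gives $\nu_s=0$. \hfill$\square$

\end{document}
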